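# A Short Proof of the Sub-optimality Bound for Distributionally Robust Behavioral Cloning

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Distributionally robust behavioral cloning (DR-BC) imitates an expert when the dynamics at deployment are uncertain. Panaganti, Xu, Kalathil and Ghavamzadeh proved that a robust cloning loss of $\varepsilon$ costs at most $2\varepsilon/(1-\gamma)^2$ in robust value. We give a shorter, self-contained proof. One calculation shows that the learner's robust value is exactly the expert's worst-case return for a perturbed reward. The theorem then follows by comparing two minima over the same set. We need no value functions for individual models, no robust dynamic programming theorem, and no performance difference lemma. The resulting bound is two-sided and has the optimal constant $1$ in place of $2$.**

*Index Terms*— **Imitation Learning, Behavioral Cloning, Robust Markov Decision Processes**

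## I. Introduction

An apprentice learns a trade in one workshop and practices it in another. A policy learned from demonstrations has the same difficulty, since it is rarely deployed under the dynamics that produced its data. Panaganti, Xu, Kalathil and Ghavamzadeh [1] formalized this as robust imitation learning and proposed the DR-BC algorithm. Their main result [1, Theorem 3] bounds the loss in robust value by the worst-case cloning error along the expert's trajectories. This paper simplifies its proof.

**Imitation Learning:** For fixed dynamics, Ross and Bagnell [2] showed that a cloning error of $\varepsilon$ costs $O(\varepsilon H^2)$ over a horizon $H$. Versions for the total variation loss have been proved by comparing the state distributions of the two policies [3] and by switching between the policies one step at a time [4]. Later robust cloning methods [5], [6] impose the flow equation for state distributions as a constraint on the adversary. We use that equation as a tool in the analysis.

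**Robust RL:** The robust dynamic programming theorem [7], [8] says that the solution of the robust Bellman equation is a lower bound on the value in every admissible model, and equals the value in one of them. The proof in [1] uses both facts to pass to a single model. It then proves a robust form of the performance difference lemma of Kakade and Langford [9] by telescoping along trajectories. Li, Lan and Zhao [10, Section 2.3] had proved a closely related inequality. These two arguments are the closest to ours. One can also pass to a single model and quote the non-robust bound, but that route needs both the dynamic programming theorem and a proof of the quoted bound.

The device we use, pairing the flow equation with a function of the state, is standard. It appears in Achiam et al. [11, Lemma 1], who connect it with the reward shaping of Ng, Harada and Russell [12].

**Main Contributions:** **(i)** We apply this device directly to the robust value function. The result is an exact formula, Equation (7), which replaces both the reduction to a single model and the comparison of policies within that model (Section III-B). **(ii)** We deduce [1, Theorem 3] for every pair of policies, in two-sided form and with the optimal constant (Theorem 1). **(iii)** We recover the approximate guarantee [1, Theorem 4] and add a version for the training loss (Theorem 2).

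## II. Robust Imitation Learning

This section recalls the setting of [1] and states our results.

### A. Problem Formulation

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, $r:\mathcal S\times\mathcal A\to[0,1]$ a reward, $\mu$ an initial distribution, and $\gamma\in(0,1)$ a discount factor. Put $H=1/(1-\gamma)$. Policies are maps $\mathcal S\to\Delta(\mathcal A)$. Distributions are row vectors and functions are column vectors, so $pf$ is the mean of $f$ under $p$. We write $D_{\rm TV}(p,q)=\frac12\|p-q\|_1$.

Given a nominal model $P^o$ and a radius $\rho'_{\rm r}\ge0$, the uncertainty set is the product $\mathcal P=\prod_{s,a}\mathcal P_{s,a}$ of the compact sets

$$\mathcal P_{s,a}=\{p\in\Delta(\mathcal S):\ p\ll P^o_{s,a},\ D_{\rm TV}(p,P^o_{s,a})\le\rho'_{\rm r}\}.$$

As in [1], the robust value functions of a policy $\pi$ are defined by

$$V_\pi(s)=\sum_a\pi(a|s)Q_\pi(s,a),\qquad Q_\pi(s,a)=r(s,a)+\gamma\min_{p\in\mathcal P_{s,a}}pV_\pi. \tag{1}$$

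These equations make $V_\pi$ the fixed point of a sup-norm $\gamma$-contraction that maps $[0,H]^{\mathcal S}$ into itself. In particular $0\le Q_\pi\le H$. The robust value of $\pi$ is $J(\pi)=\mu V_\pi$, written $V^{\rm rob}_\pi$ in [1].

Fix an expert policy $\pi_e$. Under a model $P$, its transition matrix and discounted state distribution are

$$K_P(s,\cdot)=\sum_a\pi_e(a|s)P_{s,a},\qquad d_P=(1-\gamma)\sum_{t\ge0}\gamma^t\mu K_P^t. \tag{2}$$

Let $\ell_\pi(s)=D_{\rm TV}(\pi(\cdot|s),\pi_e(\cdot|s))$. The DR-BC loss at radius $\rho$ is

$$L(\pi,\rho)=\max_{P\in\mathcal M(\rho)}d_P\ell_\pi,\qquad \mathcal M(\rho)=\{P\in\mathcal P:\ d_P\ll d_{P^o},\ D_{\rm TV}(d_P,d_{P^o})\le\rho\}. \tag{3}$$

The DR-BC policy $\pi_{\rm drbc}$ is trained on this loss at the radius $\rho_{\rm r}=\gamma\rho'_{\rm r}/(1-\gamma)$.

### B. Guarantees Under Model Mismatch

**Theorem 1** (DR-BC sub-optimality bound)**.** *For all policies $\pi_e$ and $\pi$,*

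$$|J(\pi_e)-J(\pi)|\le\frac{L(\pi,\rho_{\rm r})}{(1-\gamma)^2}.$$

*Remark 1.* Taking $\pi=\pi_{\rm drbc}$ gives [1, Theorem 3] with half the constant. The standing assumptions of [1] that $\gamma\ge1/2$, $\rho_{\rm r}\le1$ and $\pi_e$ is optimal are not needed. The dual objective in [1, Proposition 2] maximizes over a whole ball of state distributions, including those generated by no model [6]. That maximum is at least (3), so Theorem 1 holds for it too.

*Remark 2.* The usual example with an absorbing failure state (cf. [2], [4]) shows that the constant is optimal. At the initial state, one action pays $1$ and stays put. The other pays $0$ and leads to an absorbing state with zero reward. Absolute continuity forces $\mathcal P=\{P^o\}$. Let the expert always stay, and let $\pi$ leave with probability $\varepsilon$. Then $L(\pi,\rho_{\rm r})=\varepsilon$ and

$$J(\pi_e)-J(\pi)=\frac1{1-\gamma}-\frac{1-\varepsilon}{1-\gamma+\gamma\varepsilon}=\frac{\varepsilon}{(1-\gamma)(1-\gamma+\gamma\varepsilon)}.$$

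The ratio of this gap to the bound tends to $1$ as $\varepsilon\to0$.

We next consider learning from data. Put $\nu_P(s,a)=d_P(s)\pi_e(a|s)$, let $(s_i,a_i)_{i=1}^N$ be independent samples from $\nu_{P^o}$, and let $p_{\min}$ be the least positive entry of $\nu_{P^o}$. The total variation loss of $\pi$ against an observed action is $f_\pi(s,a)=1-\pi(a|s)$. With this loss, [1, Algorithm 1] minimizes

$$\widehat L(\pi)=\inf_{\eta\in\mathbb R}\Big\{\eta+\frac1N\sum_i\big(f_\pi(s_i,a_i)-\eta\big)_++\rho_{\rm r}\max_i\big(f_\pi(s_i,a_i)-\eta\big)_+\Big\}.$$

**Theorem 2** (Approximate DR-BC bounds)**.** *Let $\rho_{\rm r}\le1$, and let $\widehat\pi$ be any policy computed from the data.*

*(i) For every dataset, $|J(\pi_e)-J(\widehat\pi)|\le H^2L(\widehat\pi,\sqrt{\rho_{\rm r}})$.*

*(ii) For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|J(\pi_e)-J(\widehat\pi)|\le H^2\big(\widehat L(\widehat\pi)+\xi\big),\qquad \xi=\sqrt{\frac{2\log(|\mathcal S||\mathcal A|/\delta)}{p_{\min}N}}.$$

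*Remark 3.* The optimization error in [1, Theorem 4] is defined to be the population loss $L(\widehat\pi,\sqrt{\rho_{\rm r}})$. Part (i) therefore implies that theorem as stated, without its statistical term. Part (ii) is a separate statement about the observable training loss. Its constant involves $p_{\min}$, whereas the constant in [1] involves the least positive action probability of the expert.

## III. Analysis Details

Sections III-A and III-B contain the entire proof of Theorem 1.

### A. Elementary Facts

Splitting off the term $t=0$ in (2) gives the *flow equation*

$$d_P=(1-\gamma)\mu+\gamma d_PK_P. \tag{4}$$

If $f$ takes values in an interval of length $c$, then subtracting the midpoint of that interval from $f$ shows that

$$|pf-qf|\le c\,D_{\rm TV}(p,q) \tag{5}$$

for all distributions $p$ and $q$.

The constraints in (3) are redundant at radius $\rho_{\rm r}$. This known fact is [1, Lemma 7], and we include its proof.

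**Lemma 3.** $\mathcal M(\rho_{\rm r})=\mathcal P$.

*Proof.* Write $d,K$ and $d^o,K^o$ for the quantities (2) under $P\in\mathcal P$ and under $P^o$. Every transition possible under $K$ is possible under $K^o$, so $d\ll d^o$. By (4),

$$\|d-d^o\|_1=\gamma\|(d-d^o)K^o+d(K-K^o)\|_1\le\gamma\|d-d^o\|_1+2\gamma\rho'_{\rm r},$$

because $K^o$ is stochastic and each row of $K-K^o$ has $\ell_1$ norm at most $2\rho'_{\rm r}$. Rearranging gives $D_{\rm TV}(d,d^o)\le\rho_{\rm r}$. □

### B. Proof of Theorem 1

We treat the change of policy as a change of reward. Define the expert's reward and its perturbation by

$$r_e(s)=\sum_a\pi_e(a|s)r(s,a),\qquad b_\pi(s)=\sum_a\big(\pi(a|s)-\pi_e(a|s)\big)Q_\pi(s,a).$$

*Proof of Theorem 1.* For every $P\in\mathcal P$, definition (1) gives $\gamma P_{s,a}V_\pi\ge Q_\pi(s,a)-r(s,a)$. Averaging over $a\sim\pi_e(\cdot|s)$ gives $\gamma K_PV_\pi\ge V_\pi-b_\pi-r_e$. Hence, by (4),

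$$(1-\gamma)J(\pi)=d_P(V_\pi-\gamma K_PV_\pi)\le d_P(r_e+b_\pi). \tag{6}$$

Equality holds when each $P_{s,a}$ attains the minimum in (1). Such a $P$ exists in $\mathcal P$, since $\mathcal P$ is a product. Thus

$$\boxed{\,J(\pi)=H\min_{P\in\mathcal P}d_P(r_e+b_\pi)\quad\text{for every policy }\pi.\,} \tag{7}$$

Now $b_{\pi_e}=0$, and $|b_\pi|\le H\ell_\pi$ by (5). The minima of two functions on the same set differ by at most the largest gap between the functions. Therefore

$$|J(\pi_e)-J(\pi)|\le H\max_{P\in\mathcal P}|d_Pb_\pi|\le H^2\max_{P\in\mathcal P}d_P\ell_\pi=H^2L(\pi,\rho_{\rm r}),$$

where the last step is Lemma 3. □

*Remark 4.* The proof in [1] rests on its Lemma 8, which has three ingredients: a comparison of the expert's robust value with its value in the learner's worst model, an identification of the learner's robust value with its value in that model, and a performance difference identity in that model. The single calculation (6) replaces all three.

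In particular, the dynamic programming theorem for a fixed policy is a consequence of the proof. At $\pi=\pi_e$, formula (7) says that $J(\pi_e)$ is the least expected discounted return of $\pi_e$ over $P\in\mathcal P$. Since $\pi_e$ is arbitrary, Theorem 1 also holds if robust values are defined as worst-case returns.

### C. Proof of Theorem 2

*Proof.* The loss (3) is nondecreasing in the radius, and $\rho_{\rm r}\le\sqrt{\rho_{\rm r}}$. So (i) follows from Theorem 1.

For (ii), it suffices to show that, with probability at least $1-\delta$, every $\pi$ satisfies $L(\pi,\rho_{\rm r})\le\widehat L(\pi)+\xi$. Since $L\le1$ and $\widehat L\ge0$, we may assume $\xi<1$.

The Chernoff bound [13, Theorem 4.5] states that a binomial variable $X$ with mean $Np$ satisfies $\Pr(X\le(1-\xi)Np)\le e^{-\xi^2Np/2}$. By a union bound over the support of $\nu_{P^o}$, the empirical distribution $\widehat\nu$ satisfies $\widehat\nu\ge(1-\xi)\nu_{P^o}$ with probability at least $1-\delta$. On this event $\widehat\nu$ and $\nu_{P^o}$ have the same support, and $D_{\rm TV}(\widehat\nu,\nu_{P^o})\le\xi$.

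Fix $\pi$, $\eta$ and $P\in\mathcal P$. Lemma 3 gives $\nu_P\ll\nu_{P^o}$ and $D_{\rm TV}(\nu_P,\nu_{P^o})\le\rho_{\rm r}$. Since $\min\{x,y\}\ge xy$ on $[0,1]^2$, we also have

$$\ell_\pi(s)=1-\sum_a\min\{\pi(a|s),\pi_e(a|s)\}\le\sum_a\pi_e(a|s)f_\pi(s,a).$$

Put $g=(f_\pi-\eta)_+$ and $m=\max_i g(s_i,a_i)$. On the common support, $g$ takes values in $[0,m]$, and also in an interval of length $1$. Applying (5) twice gives

$$d_P\ell_\pi\le\nu_Pf_\pi\le\eta+\nu_Pg\le\eta+\nu_{P^o}g+\rho_{\rm r}m\le\eta+\widehat\nu g+\rho_{\rm r}m+\xi.$$

Take the maximum over $P$ and the infimum over $\eta$. □

## IV. Conclusion

Replacing the expert by a learner has the same effect on robust value as keeping the expert and changing the reward at each state by at most $H$ times the cloning error there. The DR-BC sub-optimality bound follows from this observation, with the optimal constant. Formula (7) uses only that $\mathcal P$ is a product of nonempty compact sets. The bound $|J(\pi_e)-J(\pi)|\le H^2\max_{P\in\mathcal P}d_P\ell_\pi$ therefore also holds for products of KL, chi-square or Wasserstein balls.

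## References

[1] K. Panaganti, Z. Xu, D. Kalathil, and M. Ghavamzadeh, "Distributionally robust behavioral cloning for robust imitation learning," in *62nd IEEE Conference on Decision and Control*, 2023.

[2] S. Ross and D. Bagnell, "Efficient reductions for imitation learning," in *International Conference on Artificial Intelligence and Statistics*, 2010.

[3] T. Xu, Z. Li, and Y. Yu, "Error bounds of imitating policies and environments," in *Advances in Neural Information Processing Systems*, vol. 33, 2020.

[4] N. Rajaraman, L. Yang, J. Jiao, and K. Ramchandran, "Toward the fundamental limits of imitation learning," in *Advances in Neural Information Processing Systems*, vol. 33, 2020.

[5] S. Seo, B.-J. Lee, J. Lee, H. Hwang, H. Yang, and K.-E. Kim, "Mitigating covariate shift in behavioral cloning via robust stationary distribution correction," in *Advances in Neural Information Processing Systems*, vol. 37, 2024.

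[6] R. Agrawal, Y. Alvi, R. Jain, and A. Nayyar, "Balance equation-based distributionally robust offline imitation learning," in *Learning for Dynamics and Control Conference*, PMLR vol. 331, pp. 1916–1938, 2026.

[7] G. N. Iyengar, "Robust dynamic programming," *Mathematics of Operations Research*, vol. 30, no. 2, pp. 257–280, 2005.

[8] A. Nilim and L. El Ghaoui, "Robust control of Markov decision processes with uncertain transition matrices," *Operations Research*, vol. 53, no. 5, pp. 780–798, 2005.

[9] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *International Conference on Machine Learning*, 2002.

[10] Y. Li, G. Lan, and T. Zhao, "First-order policy optimization for robust Markov decision process," *arXiv:2209.10579*, 2022.

[11] J. Achiam, D. Held, A. Tamar, and P. Abbeel, "Constrained policy optimization," in *International Conference on Machine Learning*, 2017.

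[12] A. Y. Ng, D. Harada, and S. Russell, "Policy invariance under reward transformations: Theory and application to reward shaping," in *International Conference on Machine Learning*, 1999.

[13] M. Mitzenmacher and E. Upfal, *Probability and Computing*. Cambridge University Press, 2005.
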